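# Per-Instance Composition for Additive Exponential Mechanisms and the Cost of Answering Online

Claude

*Autonomous unpublished manuscript*

## Abstract

Composition theorems for the exponential mechanism charge each query for the range of its quality score, a worst case over datasets and outcomes. We show that when the score is a sum over individuals, it suffices to pay for the leave-one-out Rényi loss on the dataset actually held. For $\varepsilon\le1$ we give a filter that is $(\varepsilon,\delta)$-differentially private on all datasets against $k$ adaptive queries. Except with probability $\delta$, it returns exact samples from the requested mechanisms for as long as every member's accumulated loss, at order $O(\ln(2k/\delta)/\varepsilon)$, is at most $\varepsilon/4$. The scores need only a mild integrability condition, and their sensitivity may be infinite.

For $\varepsilon\le 1/10$, $\delta\le\varepsilon^2$ and $\log_2k\le\varepsilon/(10\delta)$, both the budget and the order are optimal up to constant factors. The dependence on $k$ disappears if the queries are announced in advance. For queries of range $o(1/\ln 2k)$, the filter attains the asymptotically sharp Gaussian guarantee, with each query charged its actual variance. As an application, we weaken the leverage condition of a recent private least squares estimator quadratically.

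## 1 Introduction

A system that offers differential privacy (DP) must decide when to stop answering, and it uses a composition theorem to do so. For arbitrary DP mechanisms with equal parameters, the best such theorem is due to Kairouz, Oh and Viswanath [18]. More queries can be answered when the mechanisms are known. Durfee and Rogers [10] observed that the exponential mechanism [20] has *bounded range* (BR). Dong, Durfee and Rogers [8] then determined the optimal composition of BR mechanisms, and argued that the range of the quality score should replace its sensitivity. Worst-case BR accounting was developed further in [3, 4, 15].

The analysis in [8] also shows where the worst case comes from. For a counting query, the privacy loss of an individual is, up to sign, her own score at the outcome, shifted by a single number that depends on everyone else. The optimal bound maximizes over this shift in every round. When many small queries are composed, the maximum occurs roughly when she is as likely to have voted for the winner as not. A given dataset may be far from this in almost every round. Moreover, for many exponential mechanisms, including most Bayesian posteriors, the range is infinite although no member of the dataset has much influence. This leads to our question: **can we keep a worst-case privacy guarantee while paying only for the loss that exponential mechanisms incur on the actual dataset?**

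The loss in question is the *per-instance* loss of Wang [26]. It is itself sensitive, so stopping when it reaches a budget is not private. Data-dependent losses can sometimes be published privately [22, 23]. Generalized propose-test-release [24] turns them into a DP guarantee, provided that one supplies a private test for the loss against all neighbors, insertions included. Such tests have been built one problem at a time. The individual filter of Feldman and Zrnic [14] charges each person her worst case over the other people's data, and Cummings et al. [7, §3.2.4] ask for an analogue for per-instance losses. Target charging [5, 28] saves budget on predictable answers, but starts from mechanisms that are already DP. Exact-accounting filters [25] and privacy analyses of posterior sampling [16, 21, 27] yield DP from bounds that hold for all neighboring datasets.

We answer the question positively for *additive* scores, meaning sums of one term per individual. This class contains selection by counts or votes, posteriors for independent observations, Gibbs sampling of an empirical risk, softmax over summed logits, and the Gaussian mechanism for sums. Our hypothesis concerns only the deletion of one member from the actual dataset. We assume nothing about insertions, about other datasets, or about the geometry of the outcome space.

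Dong et al. distinguish *dashboards*, whose queries are known in advance, from *APIs*, whose queries arrive one at a time. They prove that the two optimal worst-case bounds differ. The distinction matters for per-instance composition as well, and there we determine its size up to constants.

### 1.1 Our contributions

Formal statements are in Section 3.

1. We give a single filter that converts leave-one-out Rényi loss into worst-case DP for adaptively chosen additive exponential mechanisms. While the loss is within budget, it leaves the answers unchanged, except with probability $\delta$.
2. For queries of small range, we show that the filter charges each query its actual variance, and that this is asymptotically sharp instance by instance.
3. In the parameter range given in the abstract, we show that the best possible Rényi order is $\Theta(\ln(1/\delta)/\varepsilon)$ for dashboards and $\Theta(\ln(k/\delta)/\varepsilon)$ for APIs.
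4. We obtain private least squares for datasets with leverage scores up to $c\,\varepsilon/\ln(2/\delta)$. The corresponding result of Brown et al. [1] needs $c\,\varepsilon^2/\ln^2(1/\delta)$.

## 2 Preliminaries

A dataset $x$ is a finite subset of an infinite universe of records, which carry identifiers. Two datasets are neighbors if they differ by the addition or deletion of one record. A *system* holds one dataset throughout, answers up to $k$ queries, and may halt early.

**Definition 2.1.** A system is $(\varepsilon,\delta)$-DP if $\Pr_x[\mathcal E]\le e^\varepsilon\Pr_{x'}[\mathcal E]+\delta$ for every adaptive analyst, all neighbors $x,x'$, and every set $\mathcal E$ of views.

By fixing the analyst's coins, it suffices to check deterministic analysts. A *weight vector* is a finitely supported real function on records. We write $\mathbf 1_x$ for the indicator of $x$ and $e_z$ for that of a record $z$.

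**Definition 2.2 (Additive query).** An additive query consists of a nonzero $\sigma$-finite measure $\pi$ on an outcome space and a real measurable score $u(z,\cdot)$ for each record $z$. For a weight vector $w$, let
$$A(w)=\ln\int \exp\Big(\sum_z w_z\,u(z,y)\Big)\,\pi(dy)\in(-\infty,\infty].$$
We require that
$$A(w)<\infty\ \text{ and }\ w'\ge w\quad\Longrightarrow\quad A(w')<\infty. \tag{1}$$
If $A(w)<\infty$, then $P_w$ denotes the distribution with $\pi$-density $\exp(\sum_zw_zu(z,y)-A(w))$. The exponential mechanism samples from $P_x:=P_{\mathbf 1_x}$.

The temperature is absorbed into $u$. Condition (1) holds for finite outcome sets, and for linear scores with Gaussian $\pi$. It also holds if each $u(z,\cdot)$ is bounded above, with a bound that may depend on $z$. A query has *range at most $r$* if $\pi$ is finite and each $u(z,\cdot)$ takes values in an interval of length $r$. The mechanism is then $r$-BR.

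### 2.1 The local range

The range is the largest difference between a record's scores at two outcomes. We replace the maximum by a soft maximum over outcomes drawn from the mechanism.

**Definition 2.3.** Let $\lambda\ge1$, and let $Y,Y'$ be independent draws from $P_x$. The *local range* of order $\lambda$ of a member $z\in x$ is
$$R(x,z)=\frac1\lambda\ln\mathbb E\,e^{\lambda(u(z,Y)-u(z,Y'))}=\frac{A(\mathbf 1_x+\lambda e_z)+A(\mathbf 1_x-\lambda e_z)-2A(\mathbf 1_x)}{\lambda}.$$

**Proposition 2.1.** If $P_x$ and $P_{x\setminus z}$ are defined, then in terms of Rényi divergences,
$$R(x,z)=D_{\lambda+1}(P_x\|P_{x\setminus z})+(1-1/\lambda)\,D_\lambda(P_{x\setminus z}\|P_x).$$
If $u(z,Y)$ is subgaussian with variance proxy $v$, then $R(x,z)\le\lambda v$. If the query has range at most $r$, then $R(x,z)\le\min\{r,\lambda r^2/4\}$.

*Proof.* Put $g=A(\mathbf 1_x)-A(\mathbf 1_x-e_z)$. The identity is the sum of
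$$\lambda D_{\lambda+1}(P_x\|P_{x\setminus z})=A(\mathbf 1_x+\lambda e_z)-A(\mathbf 1_x)-\lambda g,$$
$$(\lambda-1)D_\lambda(P_{x\setminus z}\|P_x)=A(\mathbf 1_x-\lambda e_z)-A(\mathbf 1_x)+\lambda g.$$
The bounds follow from the definition and Hoeffding's lemma. ∎

### 2.2 Faithful composition

A subscript $t$ refers to the $t$-th query. The *local cost* of the first $t$ queries is
$$C_t(x)=\max_{z\in x}\sum_{s\le t}R_s(x,z).$$
An empty maximum is $0$, and $C_t(x)=\infty$ if some $P_{s,x}$ is undefined. In the *ideal interaction*, query $t$ is answered by a fresh sample from $P_{t,x}$.

**Definition 2.4.** A system is *$(\lambda,b,\beta)$-faithful* if, for every analyst and dataset, it can be coupled with the ideal interaction so that the following holds with probability at least $1-\beta$: the two give the same answer in every round $t$ at which the ideal interaction has $C_t(x)\le b$.

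## 3 Overview of results and techniques

### 3.1 From local cost to differential privacy

**Theorem 1.** Let $k\ge1$, $b>0$, $\gamma,\delta\in(0,1)$ and $\eta\in(0,1/12]$. Let
$$m=\lceil 24\ln(2k/\delta)/\gamma\rceil,\qquad\lambda\ge 24m/\eta^2 .$$
For $k$ adaptively chosen additive queries, Algorithm 1 is $(e^{8\eta}b+2\gamma,\ \delta)$-DP and $(\lambda,b,\delta)$-faithful.

In particular, let $\varepsilon\le1$, $b=\gamma=\varepsilon/4$ and $\eta=1/12$. Then the algorithm is $(\varepsilon,\delta)$-DP and $(\lambda,\varepsilon/4,\delta)$-faithful with $\lambda=O(\ln(2k/\delta)/\varepsilon)$.

Suppose that, on the actual dataset, the score of $z$ in round $t$ has subgaussian variance proxy $v_{t,z}$. By Proposition 2.1, the cost is within budget while
$$\max_{z\in x}\sum_t v_{t,z}\le c\,\varepsilon^2/\ln(2k/\delta)$$
for an absolute constant $c>0$. This has the form of advanced composition, with actual fluctuations in place of squared privacy parameters.

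Privacy must also hold when some members are over budget, so the filter reduces their weights. The difficulty is that changing one weight changes the output distribution, and hence everyone's cost. One extra record could then start a cascade.

Our outline comes from the stable estimators of Brown, Hopkins and Smith [2] and Brown et al. [1]; see also [19]. They remove outliers greedily, compute stable weights, and apply propose-test-release [11] to a score of the form that we use below. Their proofs rely on matrix identities for covariances and least squares, and concern a single release. We use three facts that follow from convexity of $A$.

- The second differences of $A$ define a local norm that changes slowly when measured in itself.
- When there are few outliers, the individual of largest cost is an outlier whenever that cost is excessive, however badly the outliers distort the distribution.
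- The map from weights to costs to weights is a contraction, even when all earlier rounds are included.

It follows that runs on neighboring datasets differ, over the whole interaction, by at most $e^{8\eta}$ times the influence of one person who is within budget.

### 3.2 The sharp constant for bounded range

The privacy profile of $\mu$-Gaussian DP [9] is
$$\delta_\mu(\varepsilon)=\Phi(-\varepsilon/\mu+\mu/2)-e^\varepsilon\Phi(-\varepsilon/\mu-\mu/2).$$
Let $\mathcal V_t(x,z)=\sum_{s\le t}\operatorname{Var}_{Y\sim P_{s,x}}u_s(z,Y)$.

**Theorem 2.** Fix $\mu>0$. Consider $k$ adaptive additive queries of range at most $r>0$, in a limit where $r\ln(2k)\to0$.

(a) With suitable parameters, Algorithm 1 is $(\varepsilon,\delta_\mu(\varepsilon)+o(1))$-DP for every fixed $\varepsilon\ge0$. With probability $1-o(1)$ it agrees with the ideal interaction in all rounds with $\max_{z\in x}\mathcal V_t(x,z)\le\mu^2$.

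(b) Take any sequence of analysts, datasets $x$ and members $z\in x$ for which the ideal interaction on $x$ has $\mathcal V_k(x,z)\ge\mu^2$ with probability $1-o(1)$. Suppose that a system's views on both $x$ and $x\setminus z$ are within total variation $o(1)$ of the ideal ones. If it is $(\varepsilon,\delta')$-DP for a fixed $\varepsilon\ge 0$, then $\delta'\ge\delta_\mu(\varepsilon)-o(1)$.

Each variance is at most $r^2/4$, so the budget covers $\lfloor4\mu^2/r^2\rfloor$ queries on every dataset. By (b), applied to balanced binary queries, no worst-case bound allows more at leading order.

For a counting query the variance is $r^2p(1-p)$, where $p$ is the probability that the winner is one of $z$'s items. If $p(1-p)$ averages at most $\bar v$ over the rounds for every member, the budget covers $\lfloor\mu^2/(r^2\bar v)\rfloor$ queries. The gain $1/(4\bar v)$ over optimal BR composition is unbounded.

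### 3.3 The cost of answering online

A dashboard system sees all $k$ queries before it answers. An API system answers each query before it sees the next. Call either kind *weakly $(\lambda,b)$-faithful* if its answers are within total variation $1/100$ of the ideal ones whenever the list of queries is fixed, their outcome sets are finite, and $C_k(x)\le b$.

**Theorem 3.** Let $0<\varepsilon\le1/10$, $0<\delta\le\varepsilon^2$, $\lambda\ge1$ and $b>0$. If a system is $(\varepsilon,\delta)$-DP and weakly $(\lambda,b)$-faithful, then:

(a) $b<5\varepsilon$;

(b) $\lambda\ge\ln(1/\delta)/(6\varepsilon)$;

(c) $\lambda\ge\lfloor\log_2k\rfloor/(10\varepsilon)$, if it is an API system and $\log_2k\le\varepsilon/(10\delta)$.

A product of additive queries is an additive query, and their local ranges add. A dashboard can therefore use Theorem 1 with $k=1$. In the range of Theorem 3 we obtain the following.

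| | Largest budget $b$ | Smallest order $\lambda$ |
|---|---|---|
| Dashboard | $\Theta(\varepsilon)$ | $\Theta(\ln(1/\delta)/\varepsilon)$ |
| API | $\Theta(\varepsilon)$ | $\Theta(\ln(k/\delta)/\varepsilon)$ |

In each row both values are attained at once. The analyst in (c) never looks at the answers. Thus the gap comes from answering online, and adaptivity costs at most a further constant factor.

### 3.4 An application to least squares

For a design matrix $X$ with rows $a_i$ and responses $c_i$, let $\hat y$ be the least squares solution. The leverages are $h_i=a_i^\top(X^\top X)^{-1}a_i$, and the residuals are $\rho_i=c_i-\langle a_i,\hat y\rangle$.

**Corollary 3.1.** There is an absolute constant $c>0$ with the following property. For $\varepsilon,\delta\in(0,1)$ and $\Gamma>0$, there are $\tau^2=O(\Gamma\ln(2/\delta)/\varepsilon^2)$ and an $(\varepsilon,\delta)$-DP algorithm whose output is within total variation $\delta$ of $\mathcal N(\hat y,\tau^2(X^\top X)^{-1})$ whenever $X^\top X$ is invertible and
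$$\max_ih_i\le c\,\varepsilon/\ln(2/\delta),\qquad\max_ih_i\rho_i^2\le\Gamma .$$

Brown et al. [1] obtain this distribution for leverages up to $c\,\varepsilon^2/\ln^2(1/\delta)$, with $\Gamma$ a product of separate bounds on $h_i$ and $\rho_i^2$. They use replacement neighbors, which affects only constants. Subgaussian designs in dimension $d$ have leverages $\tilde O(d/n)$. Our leverage condition then needs $\tilde O(d\ln(1/\delta)/\varepsilon)$ samples, where theirs needs $\tilde O(d\ln^2(1/\delta)/\varepsilon^2)$. The proof is one Gaussian integral (Appendix A).

### 3.5 Discussion of the assumptions

Additivity cannot simply be dropped, even for BR mechanisms. Take outcomes $y\in\{0,1\}$ and the quality score $r\cdot\mathbf 1[y=\lfloor|x|/2\rfloor\bmod2]$. On datasets of odd size, the leave-one-out loss is zero at every order. Yet enough repetitions distinguish a dataset of size $2j+1$ from a superset of size $2j+3$ almost perfectly.

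Our constants are large. The special case of Theorem 1 has $\lambda\approx3.3\times10^5\ln(2k/\delta)/\varepsilon$, so we claim no numerical improvement on [8] at typical deployed parameters. Also, unlike the filter of [14], ours halts once many individuals are over budget.

## 4 Local norms from the log-partition function

Fix $t$ queries and put $B=\lambda b$. A *schedule* $W=(w_1,\dots,w_t)$ has one weight vector per round, and $W_{\le s}$ denotes a prefix. The function $A(W)=\sum_sA_s(w_s)$ is convex by Hölder's inequality, and lower semicontinuous along lines by Fatou's lemma. When $A(W)<\infty$, define
$$\Delta_W(V)=A(W+V)+A(W-V)-2A(W),$$
$$\|V\|_W=\inf\{a>0:\Delta_W(\lambda V/a)\le B\}.$$
The function $\Delta_W$ is a sum over rounds of even convex functions that vanish at $0$. This gives three properties.

- **(N1)** $\Delta_W(cV)\le c\,\Delta_W(V)$ for $c\in(0,1]$, and $\|\cdot\|_W$ is a seminorm with values in $[0,\infty]$. For $a>0$, we have $\|V\|_W\le a$ if and only if $\Delta_W(\lambda V/a)\le B$.
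- **(N2)** Multiplying each round of $V$ by its own factor in $[-1,1]$ increases neither $\Delta_W(V)$ nor $\|V\|_W$.
- **(N3)** If $V$ vanishes after round $s$, both quantities can be computed on the first $s$ rounds.

Let $E_i=(e_i,\dots,e_i)$. The *level* of record $i$ is
$$\ell_i(W)=\ln\|E_i\|_W\in[-\infty,\infty].$$
By (N2) and (N3), $\ell_i(W_{\le s})$ is nondecreasing in $s$. At $W=(\mathbf 1_x,\dots,\mathbf 1_x)$, we have $\ell_i(W)\le0$ exactly when $\sum_sR_s(x,i)\le b$.

**Lemma 4.1.** Let $A(W)<\infty$, $\Delta_W(G)<\infty$, $\theta\in(0,1)$ and $W'=W+\theta G$. Then $A(W')<\infty$, and for every $V$,
$$\Delta_{W'}\big((1-\theta)V\big)\le(1-\theta)\Delta_W(V)+2\theta\Delta_W(G), \tag{2}$$
$$(1+\theta)\,\Delta_W\big(V/(1+\theta)\big)\le\Delta_{W'}(V)+2\theta\Delta_W(G). \tag{3}$$

*Proof.* Convexity gives
$$\begin{aligned}
A(W'\pm(1-\theta)V)&\le(1-\theta)A(W\pm V)+\theta A(W+G),\\
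(1+\theta)A(W)&\le A(W')+\theta A(W-G),\\
(1+\theta)A\big(W\pm V/(1+\theta)\big)&\le A(W'\pm V)+\theta A(W-G),\\
A(W')&\le(1-\theta)A(W)+\theta A(W+G).
\end{aligned}$$
The last line shows that $A(W')$ is finite. For (2), add both signs of the first line to twice the second. For (3), add both signs of the third line to twice the fourth. ∎

The next lemma is a functional form of the overlap property of Macbeath regions [13]. It plays the role that self-concordance plays for Hessian norms.

**Lemma 4.2.** Let $0<h\le\lambda/2$ and $\|H\|_W\le h$. Then $A(W+H)<\infty$, and for every $V$,
$$e^{-3h/\lambda}\|V\|_W\le\|V\|_{W+H}\le e^{3h/\lambda}\|V\|_W .$$
In particular, finite levels change by at most $3h/\lambda$, and infinite levels do not change.

*Proof.* Apply Lemma 4.1 with $\theta=h/\lambda$ and $G=H/\theta$, so that $\Delta_W(G)\le B$. If $\Delta_W(V)\le B$, then (2) and (N1) give $\Delta_{W+H}\big(\tfrac{1-\theta}{1+\theta}V\big)\le B$. If $\Delta_{W+H}(V)\le B$, then (3) and (N1) give $\Delta_W\big(V/(1+2\theta)\big)\le B$. Both $\frac{1+\theta}{1-\theta}$ and $1+2\theta$ are at most $e^{3\theta}$ for $\theta\le1/2$. ∎

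## 5 Adaptive per-instance composition

We use the parameters of Theorem 1. Note that $e^{8\eta}\le2$. By Lemma 4.2,
$$\text{a move of norm at most }8m\text{ changes all norms by a factor of at most }e^{\eta^2}. \tag{4}$$
Put $\nu=\lambda e^{-3\eta}$ and $J=\lceil\log_2(2m/\eta)\rceil$. Let $\phi$ equal $1$ on $[-\infty,4\eta]$, equal $0$ on $[5\eta,\infty]$, and be linear in between.

> **Algorithm 1 (Local range filter).**
> Draw $\xi_0\sim\mathrm{Lap}(4/\gamma)$ and $\xi_1,\dots,\xi_k\sim\mathrm{Lap}(8/\gamma)$ independently, and set $S_0=0$. On query $t$, with past weights $W_{<t}$, do the following.
>
> 1. **Prune.** Start with $T=x$ and repeat these steps.
>    - Let $U=(W_{<t},\mathbf 1_T)$. If $A(U)=\infty$ or $|x\setminus T|>m$, then *fail* and halt.
>    - If $\Delta_U(\nu E_i)\le B$ for all $i\in T$, go to step 2.
>    - Otherwise delete from $T$ a maximizer of $\Delta_U(\nu E_i)$, breaking ties by a fixed rule.
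> 2. **Smooth.** Let $w^0=\mathbf 1_T$, and write $U^j=(W_{<t},w^j)$. For $j=0,\dots,J-1$, set $w^{j+1}_i=\phi(\ell_i(U^j))$ for all $i\in x$. Records outside $x$ have weight $0$. Let $w_t=w^J$.
> 3. **Test.** Let
> $$\sigma_t=\min_{j\in\mathbb Z_{\ge0}}\Big(j+\#\{i\in x:\ell_i(W_{\le t})>j\eta/m\}\Big)$$
> and $S_t=\min\{m,\max\{S_{t-1},\sigma_t\}\}$. If $S_t+\xi_t\ge m/2+\xi_0$, the test *fires* and the filter halts.
> 4. **Answer** with a sample from $P_{t,w_t}$.

A round evaluates $O(m|x|)$ second differences and $O(J|x|)$ levels. Each level is a monotone one-dimensional search over sums of log-partition functions. We treat these evaluations as exact.

### 5.1 Stability of the weights

In this subsection we fix the queries and ignore the noisy test. The resulting *run* on $x$ is deterministic. If it fails, we set $S_t=m$ from that round on. Primes refer to the run on a neighbor $x'$, and $z$ is the record in which $x$ and $x'$ differ.

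**Definition 5.1.** A schedule $W$ with weights in $[0,1]$ supported on $x$ is *tame for $x$* if:

- $A(W)<\infty$;
- at most $m$ members of $x$ ever have weight below $1$;
- $w_{s,i}>0$ implies $\ell_i(W_{\le s})\le6\eta$.

Let $W$ be tame. Suppose that $V$ involves a single record $i$, has entries in $[-d,d]$, and vanishes in the rounds where $w_{s,i}=0$. Applying (N2) and (N3) at the last round in which $i$ has positive weight gives
$$\|V\|_W\le e^{6\eta}d. \tag{5}$$

**Lemma 5.1.** If the run does not fail in rounds $1,\dots,t$, then the iterates $U^0,\dots,U^J$ of round $t$ are tame. Moreover, if $i\in x$ and $w_{t,i}<1$, then $\ell_i(W_{\le t})>3\eta$.

*Proof.* We use induction on $t$. When pruning ends, each $i\in T$ has $\ell_i(U^0)\le3\eta$. By the inductive hypothesis and the monotonicity of levels, each $i\in T$ had weight $1$ in all earlier rounds.

We claim that, for every $j$, we have $w^j=1$ on $T$, and $w^j_i>0$ only if $\ell_i(U^0)\le5.5\eta$. This holds for $j=0$. Suppose it holds for $j$. Then $w^j-w^0$ involves at most $m$ records, each of level at most $5.5\eta$ at $U^0$, so $\|U^j-U^0\|_{U^0}\le2m$. Hence $A(U^j)<\infty$, and by (4) the levels at $U^j$ and $U^0$ differ by at most $\eta/2$. The definition of $\phi$ now gives the claim for $j+1$.

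Thus only the members of $x\setminus T$ ever have weight below $1$, and $w^j_i>0$ implies $\ell_i(U^j)\le6\eta$. So $U^j$ is tame. Finally, $w^J_i<1$ implies $\ell_i(U^{J-1})>4\eta$, and comparing through $U^0$ gives $\ell_i(U^J)>3\eta$. ∎

**Lemma 5.2.** Let $U$ be tame for $x$ and $U'$ be tame for $x'$. Suppose their entries differ by at most $d\le1$ at all records other than $z$. Then
$$\|U-U'\|_U\le e^{7\eta}(1+2md).$$

*Proof.* Let $Z$ be the entrywise minimum of $U$ and $U'$. Then $U-Z$ vanishes wherever $U$ does. Apart from $z$, it involves only records that have a weight below $1$ in $U'$. By (5) and symmetry,
$$\|U-Z\|_U\le e^{6\eta}\big(\mathbf 1[z\in x]+md\big),\qquad\|U'-Z\|_{U'}\le e^{6\eta}\big(\mathbf 1[z\in x']+md\big).$$
Both bounds are at most $4m$. Applying (4) twice, through $Z$, gives $\|\cdot\|_U\le e^{\eta}\|\cdot\|_{U'}$. The triangle inequality finishes the proof, since $z$ lies in exactly one of the datasets. ∎

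The two runs may prune different sets. Smoothing removes almost all of this difference, and what remains does not accumulate over the rounds.

**Lemma 5.3.** Suppose neither run fails in rounds $1,\dots,t$, and let $W,W'$ be their schedules through round $t$. Then
$$\|W-W'\|_W\le e^{8\eta},\qquad \|w_t-w'_t\|_1\le2,\qquad|\sigma_t-\sigma'_t|\le2 .$$

*Proof.* Let $d^*=\eta/(2m)$. We show by induction on $t$ that $|w_{t,i}-w'_{t,i}|\le d^*$ for $i\ne z$. Within round $t$, let
$$d_j=\max\Big\{d^*,\ \max_{i\ne z}|w^j_i-w'^j_i|\Big\}.$$
By the inductive hypothesis and Lemmas 5.1 and 5.2,
$$\|U^j-U'^j\|_{U^j}\le2(1+2md_j)\le\lambda/2 .$$
Since $\phi$ is $(1/\eta)$-Lipschitz, Lemma 4.2 gives, for $i\neq z$,
$$|w^{j+1}_i-w'^{j+1}_i|\le\frac{6(1+2md_j)}{\eta\lambda}\le\frac{d^*}2+\frac{d_j}4 .$$
Hence $d_{j+1}\le\max\{d^*,d_j/2\}$. As $d_0\le1$, we get $d_J=d^*$, which completes the induction.

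Lemma 5.2 now gives $\|W-W'\|_W\le e^{7\eta}(1+\eta)\le e^{8\eta}$. At most $2m$ records other than $z$ have different weights in the two runs, so $\|w_t-w'_t\|_1\le1+\eta$.

Finally, the levels at $W$ and $W'$ differ by at most $6/\lambda\le\eta/m$. If $j$ attains $\sigma_t$, then using $j+1$ in the other run, and counting $z$, gives $\sigma'_t\le\sigma_t+2$. The reverse inequality is symmetric. ∎

It remains to rule out that one extreme record sends the greedy step astray. This is the only place where (1) is used.

**Lemma 5.4.** Suppose $S_t<m$, and the run on $x'$ does not fail before round $t$. Then it does not fail in round $t$.

*Proof.* Since $S_t<m$, the run on $x$ has not failed. Let $W$ be its schedule through round $t$. As $\sigma_t\le m-1$, at most $m-1$ members of $x$ have level above $\eta$. Let
$$K=\{i\in x\cap x':\ell_i(W)\le\eta\},\qquad Z=(W'_{<t},\mathbf 1_K).$$
Then $|x\setminus K|\le m$ and $|x'\setminus K|\le m$. By Lemma 5.1, $w_t=1$ on $K$. Lemma 5.3 for the earlier rounds and (5) for round $t$ give $\|Z-W\|_W\le2+2m$. Hence $A(Z)<\infty$, and (4) gives $\ell_i(Z)\le2\eta$ on $K$. Equivalently,
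$$\Delta_Z(e^\eta\nu E_i)\le B\qquad(i\in K). \tag{6}$$

We show that pruning on $x'$ maintains $K\subseteq T$ and $A(U)<\infty$, which proves the lemma. Suppose $K\subseteq T\subseteq x'$. Let $U=(W'_{<t},\mathbf 1_T)$ and $c_i=\Delta_U(\nu E_i)$. Since $U\ge Z$, conditions (1) and (6) show that $A(U)<\infty$ and that $c_i<\infty$ for $i\in K$.

A deletion occurs only if $c:=\max_{i\in T}c_i>B$. If $c=\infty$, the deleted record is not in $K$. Otherwise, put $\theta=m/\nu\le\eta^2/12$ and
$$G=\frac{Z-U}{\theta}=\frac1m\sum_{j\in T\setminus K}(0,\dots,0,-\nu e_j).$$
The sum has at most $m$ terms, so convexity and (N2) give $\Delta_U(G)\le c$. For $i\in K$, apply (3) at the base point $U$ with $V=(1+\theta)\nu E_i$, and then use (6) and (N1):
$$(1+\theta)c_i\le\Delta_Z\big((1+\theta)\nu E_i\big)+2\theta c\le(1+\theta)e^{-\eta}B+2\theta c .$$
Therefore $c_i\le(e^{-\eta}+2\theta)c<c$, and again the deleted record is not in $K$. ∎

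**Corollary 5.1.** For every $t$, we have $|S_t-S'_t|\le2$. If $S_t<m$, then neither run fails in rounds $1,\dots,t$.

*Proof.* Until one of the runs fails, Lemma 5.3 gives the bound. In the first round where one fails, its counter equals $m$. So does the other counter, by Lemma 5.4 with the roles of $x$ and $x'$ exchanged if necessary. Both counters then stay at $m$. ∎

### 5.2 Proof of Theorem 1

We use the standard guarantee of AboveThreshold [12, Theorem 3.23], scaled to sensitivity $2$. If two fixed sequences $(S_t)$ and $(S'_t)$ differ by at most $2$ in each entry, then the probabilities that the test first fires in a given round, or never fires, differ by a factor of at most $e^\gamma$. Also,
$$\Pr[\xi_0-\xi_t\ge m/2]\le\Pr[\xi_0\ge m/6]+\Pr[-\xi_t\ge m/3]=e^{-\gamma m/24}\le\frac{\delta}{2k}, \tag{7}$$
and the same bound holds for $\xi_t-\xi_0$.

**Faithfulness.** While $C_t(x)\le b$, all members have level at most $0$ at the schedule $(\mathbf 1_x,\dots,\mathbf 1_x)$. By induction, nothing is pruned, $w_t=\mathbf 1_x$ and $S_t=0$. The filter can therefore use the ideal samples until the test fires. By (7), it fires in one of these rounds with probability at most $\delta/2$.

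**Privacy.** Fix a deterministic analyst and neighbors $x,x'$. The answers so far determine the next query, and hence the weights and counters of both runs. Call an execution on $x$ *regular* if the test fires whenever a round with $S_t=m$ is reached, including a round in which pruning fails. By (7), an execution is irregular with probability at most $\delta/2$.

Let $p_t,p'_t$ be the densities of $P_{t,w_t}$ and $P_{t,w'_t}$. Set $L_t=\ln(p_t(y_t)/p'_t(y_t))$ if round $t$ is answered with $y_t$ and $S_t<m$. Otherwise set $L_t=0$. This is well defined by Corollary 5.1. Put $L=\sum_tL_t$.

Consider a view with exactly $N$ answers $y_1,\dots,y_N$. Regular executions on $x$ produce it with density
$$f=\mathbf 1[S_N<m]\cdot a\cdot\prod_{t\le N}p_t(y_t).$$
Here $a$ is the probability that, for the counters determined by the view, the test first fires in round $N+1$ (or never fires, if $N=k$). Where $f>0$, Corollary 5.1 shows that the run on $x'$ has not failed by round $N$, and that the corresponding probability $a'$ is at least $e^{-\gamma}a$. So the view has density at least $e^{-\gamma-L}f$ on $x'$. For every $\varepsilon$ and every set $\mathcal E$ of views, it follows that
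$$\Pr_x[\mathcal E]-e^\varepsilon\Pr_{x'}[\mathcal E]\le\frac\delta2+\mathbb E_x\big(1-e^{\varepsilon-\gamma-L}\big)_+ . \tag{8}$$

Let $\alpha=\lambda e^{-8\eta}\ge m$ and $v_t=w_t-w'_t$. Condition on the noise variables and the earlier answers. In an answered round with $S_t<m$,
$$\begin{aligned}\ln\mathbb E\,e^{\alpha L_t}&=A_t(w_t+\alpha v_t)-A_t(w_t)+\alpha\big(A_t(w_t-v_t)-A_t(w_t)\big)\\&\le A_t(w_t+\alpha v_t)+A_t(w_t-\alpha v_t)-2A_t(w_t)=:\psi_t,\end{aligned}$$
by convexity, since $\alpha\ge1$. Set $\psi_t=0$ in all other rounds. Then $\exp\sum_{s\le t}(\alpha L_s-\psi_s)$ is a supermartingale.

Let $W,W'$ be the schedules through the last answered round with $S_t<m$. By Lemma 5.3 and (N1),
$$\sum_t\psi_t=\Delta_W\big(\alpha(W-W')\big)\le B$$
on every execution. Hence $\mathbb E_xe^{\alpha L}\le e^B$.

Now take $\varepsilon=e^{8\eta}b+2\gamma$. The last term of (8) is at most
$$\Pr_x[L>\varepsilon-\gamma]\le e^{B-\alpha(\varepsilon-\gamma)}=e^{-\alpha\gamma}\le\delta/2 .$$
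This proves the theorem. ∎

## 6 Sharp composition for queries of small range

We need two standard facts. First, suppose that $\pi$ is finite and that $F=\sum_iv_iu(i,\cdot)$ takes values in an interval of length $\rho$. For a single round,
$$e^{-\rho}\operatorname{Var}_{P_w}F\le\Delta_w(v)\le e^{\rho}\operatorname{Var}_{P_w}F . \tag{9}$$
Indeed, $\Delta_w(v)=\int_{-1}^1(1-|s|)\operatorname{Var}_{P_{w+sv}}F\,ds$, and $dP_{w+sv}/dP_w\in[e^{-\rho},e^\rho]$.

The second fact is an adaptive form of the privacy central limit theorem of [9].

**Lemma 6.1.** Consider a triangular array of adapted variables $L_t$ with $\mathbb E[e^{-L_t}\mid\text{past}]=1$ and $|L_t|\le\rho\to0$. Suppose that $\sum_t\operatorname{Var}(L_t\mid\text{past})\to\mu^2$ in probability and that $\varepsilon'\to\varepsilon$. Then
$$\mathbb E\big(1-e^{\varepsilon'-\sum_tL_t}\big)_+\to\delta_\mu(\varepsilon).$$

*Proof.* Expanding $e^{-L_t}$ gives $\mathbb E[L_t\mid\text{past}]=(\frac12+O(\rho))\operatorname{Var}(L_t\mid\text{past})$. A martingale array with uniformly vanishing increments, whose total conditional variance tends to a constant in probability, is asymptotically normal [17, Corollary 3.1]. So $\sum_tL_t$ converges in law to $\mathcal N(\mu^2/2,\mu^2)$. The integrand is bounded and Lipschitz in $\varepsilon'-\sum_tL_t$, and its Gaussian expectation is $\delta_\mu(\varepsilon)$. ∎

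*Proof of Theorem 2.* (a) Let $\kappa=r\ln(2k)\to0$, and choose
$$\gamma=\delta=\eta=\kappa^{1/5},\qquad\lambda=24m/\eta^2,\qquad b=e^{\lambda r}\lambda\mu^2 .$$
Then $\lambda r=O(\kappa^{2/5}\ln(1/\kappa))\to0$. By (9), $\max_z\mathcal V_t(x,z)\le\mu^2$ implies $C_t(x)\le b$. The agreement with the ideal interaction therefore follows from Theorem 1.

For privacy, take any sequence of analysts and neighboring pairs, and use the notation of Section 5.2. By Lemma 5.3, $\|v_t\|_1\le2$. So $L_t$ has range at most $2r$, and, being a log-likelihood ratio, satisfies $|L_t|\le2r$. By (9),
$$\sum_t\operatorname{Var}(L_t\mid\text{past})\le\frac{e^{2\alpha r}}{\alpha^2}\sum_t\psi_t\le e^{3\lambda r+16\eta}\mu^2=(1+o(1))\mu^2 .$$
Append the losses of independent $r$-DP randomized responses for as long as the total conditional variance is below $\mu^2$. The integrand in (8) is convex in $e^{-L}$, so by Jensen's inequality this does not decrease its expectation. Lemma 6.1 now bounds the right side of (8) by $\delta_\mu(\varepsilon)+o(1)$.

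(b) In round $t$ of the ideal interaction, the log-likelihood ratio between $x$ and $x\setminus z$ is $u_t(z,y_t)$ minus a function of the past. It is at most $r$ in absolute value, and its conditional variances sum to $\mathcal V_t(x,z)$.

Truncate the view when this sum first reaches $\mu^2$. The overshoot is at most $r^2/4$, so Lemma 6.1 applies. Let $\mathcal E$ be the event that the truncated loss exceeds $\varepsilon$. In the ideal interaction,
$$\Pr_x[\mathcal E]-e^\varepsilon\Pr_{x\setminus z}[\mathcal E]\to\delta_\mu(\varepsilon).$$
The system changes each of these two probabilities by $o(1)$. ∎

## 7 Lower bounds for dashboards and APIs

We now prove Theorem 3. Unused rounds are filled with queries that have a single outcome. We use group privacy in the following form: for datasets at distance at most $g$,
$$\Pr_x[\mathcal E]\le e^{g\varepsilon}\big(\Pr_{x'}[\mathcal E]+\delta\min\{g,1/\varepsilon\}\big). \tag{10}$$

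### 7.1 Bounds for a single query

*Proof of (a).* Let $\pi$ be uniform on $\{0,1\}$, and let $u(z,y)=by$ for every $z$. Every dataset has local cost at most $b$. The system outputs $0$ with probability at least $0.49$ on the empty dataset, and at most $0.13$ on a dataset of size $n=\lceil2/b\rceil$.

If $n\varepsilon\le1/2$, then $n\delta\le0.05$, and (10) gives $0.49\le0.18\,e^{1/2}$, which is false. So $2/b>1/(2\varepsilon)-1\ge0.4/\varepsilon$. ∎

The other two parts use unanimous votes. Let $n=\lfloor\lambda\rfloor+1$, and let $\pi$ be uniform on $d$ outcomes. Suppose that each of $n$ members gives score $M$ to the same outcome and $0$ to the others. That outcome loses with probability at most $de^{-nM}$, so
$$e^{\lambda R(x,z)}\le1+de^{(\lambda-n)M}\to1\qquad(M\to\infty). \tag{11}$$
Such a query has arbitrarily small local cost and an almost certain answer.

*Proof of (b).* Take $d\ge1/\sqrt\delta$. For each of the $d$ outcomes, let $n$ records of the universe vote for it. Some outcome has probability at most $1/d$ when the system holds the empty dataset. For large $M$, by (11), this outcome has probability at least $0.98$ when the system holds its $n$ voters.

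Since $\delta/\varepsilon\le\sqrt\delta$, (10) gives $0.98\le2\sqrt\delta\,e^{n\varepsilon}$. As $\delta\le1/100$, this implies $n\varepsilon\ge\frac13\ln(1/\delta)$. Finally, $\lambda\ge n/2$. ∎

### 7.2 The gap between dashboards and APIs

We let the voters abstain one after another. The system must be correct while all of them vote, and it can only guess once none does. Its first mistake therefore signals the abstentions. We bound this signal with the halving argument that Cohen, Lyu, Nelson, Sarlós and Stemmer [6] devised for threshold monitoring. Random permutations prevent the system from reading future votes in its data.

*Proof of (c).* We may assume $k=2^h$ with $h\ge1$. Let $\Sigma=\{0,1,*\}^k$, and use records $(i,\omega)\in[n]\times\Sigma$. All other records have score $0$. Draw independent uniform permutations $f_1,\dots,f_n$ of $\Sigma$, and an independent uniform $a\in\{0,1\}^k$. Query $t$ has uniform base measure on $\{0,1\}$ and scores
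$$u_t((i,\omega),y)=M\cdot\mathbf 1[f_i(\omega)_t=y].$$
For $T\in[k+1]^n$, let
$$v_i=(a_1,\dots,a_{T_i-1},*,\dots,*),\qquad x_T=\{(i,f_i^{-1}(v_i)):i\in[n]\}.$$
Let $F$ be the first round $t$ in which the system does not answer $a_t$, with $F=\infty$ if there is none. Let $Q_T$ be the law of $F$ on $x_T$, averaged over $a$ and the permutations. Put $g=\lfloor1/(5\varepsilon)\rfloor\ge1/(10\varepsilon)$. These laws have four properties.

1. For $T^0=(k+1,\dots,k+1)$ and large $M$, we have $Q_{T^0}[F\le k]\le0.02$. This follows from (11) and weak faithfulness.
2. If $T$ and $T'$ differ in at most $g$ coordinates, then $Q_T[\mathcal E]\le\frac32Q_{T'}[\mathcal E]+3g\delta$. This is (10) at distance $2g$, applied for each value of $a$ and the permutations.
3. $Q_T[F=t]$ depends only on the numbers $\min\{T_i,t+1\}$. To see this, suppose that $v_i$ and $v_i'$ share their first $t$ symbols. Composing $f_i$ with the transposition of $v_i$ and $v_i'$ preserves its law and the first $t$ queries, and exchanges the two records. So, given $a$, the joint law of the dataset and the first $t$ queries depends only on the first $t$ symbols of each $v_i$.
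4. If all $T_i\le t\le k$, then $Q_T[F\le t]\ge1/2$, because $a_t$ is independent of the dataset and the queries.

Suppose that $n\le gh$, and let $I_0=[k]$. For $j=1,\dots,h$, let $I_j$ be the half of the interval $I_{j-1}$ with less mass under $Q_{T^{j-1}}$. Obtain $T^j$ from $T^{j-1}$ by changing $g$ untouched coordinates (or all that remain) from $k+1$ to $\min I_j$.

Put $q_j=Q_{T^j}[F\in I_j]$. Properties 1 and 2 give
$$q_0\le0.02,\qquad q_j\le\tfrac34q_{j-1}+3g\delta .$$
Property 3 gives
$$Q_{T^j}[F<\min I_j]=Q_{T^{j-1}}[F<\min I_j]\le Q_{T^{j-1}}[F<\min I_{j-1}]+q_{j-1}.$$
At the end, $I_h=\{t\}$ for some $t$, and all $T^h_i\le t$. The assumption on $k$ gives $gh\delta\le0.02$, so
$$Q_{T^h}[F\le t]\le\sum_{j=0}^hq_j\le4(0.02+3gh\delta)\le0.32 .$$
This contradicts property 4. Hence $\lambda\ge n-1\ge gh\ge h/(10\varepsilon)$. ∎

## 8 Conclusion and future directions

For additive exponential mechanisms, a small leave-one-out Rényi loss on one dataset is enough to release the mechanisms' answers on that dataset with worst-case privacy. This remains true under adaptive composition and without a bound on the range. In the parameter range of Theorem 3, we determined the necessary budget and order up to constants, for dashboards and for APIs.

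Three questions remain open. The first is whether the constants can be made small enough for deployment. The second is whether the filter can continue after an unlimited number of individuals exhaust their budgets, which would answer the question of [7] in full for this class. The third is whether levels can be estimated well enough from samples when the log-partition function is intractable.

## A Proof of Corollary 3.1

Use the special case of Theorem 1 with $k=1$, so that $\lambda=O(\ln(2/\delta)/\varepsilon)$ and $B=\lambda\varepsilon/4\ge1$. Let $\tau^2=8\lambda\Gamma/\varepsilon$. Take $\pi$ to be Lebesgue measure, and let
$$u(i,y)=-\frac{(c_i-\langle a_i,y\rangle)^2}{2\tau^2}.$$
The scores are nonpositive, so (1) holds and the filter is $(\varepsilon,\delta)$-DP.

If $X^\top X$ is invertible, then $P_x=\mathcal N(\hat y,\tau^2(X^\top X)^{-1})$. Up to an additive constant, $u(i,Y)$ is distributed as
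$$\frac{\rho_i\sqrt{h_i}}{\tau}\,G-\frac{h_i}2\,G^2,\qquad G\sim\mathcal N(0,1).$$
For $1+sh>0$, we have
$$\mathbb E\,e^{s(\beta G-hG^2/2)}=(1+sh)^{-1/2}\exp\Big(\frac{s^2\beta^2}{2(1+sh)}\Big).$$
Apply this with $s=\pm\lambda$. If $h_i\le1/(2\lambda)$ and $h_i\rho_i^2\le\Gamma$, then
$$\lambda R(x,i)=-\frac12\ln(1-\lambda^2h_i^2)+\frac{\lambda^2h_i\rho_i^2}{\tau^2(1-\lambda^2h_i^2)}\le\frac13+\frac{\lambda\varepsilon}6\le B .$$
So $C_1(x)\le\varepsilon/4$, and faithfulness gives the claim. ∎
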